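# Negative Moments and Densities at the Critical Dimension

Claude

*Autonomous unpublished manuscript*

**Abstract:** Negative moments reflect the fine structure of a distribution, and for self-similar data this distribution is rarely explicit. We prove that a real-valued self-similar process of index one with stationary increments has absolutely continuous marginals at positive times, on the event that its path is not a straight line. No moment, mixing or continuity assumption is made.

This follows from a geometric theorem. Let μ be a probability measure on ℝ^d, d ≥ 2. Suppose that at almost every point its local dimension exists and is at least d/2, and that it stays away from hyperplanes at all but a small proportion of scales. Then the distance between two independent samples of μ has a density. In the plane, so does the direction of their chord. The conclusion persists slightly below Falconer's threshold d/2, by a margin that depends on how far μ stays from hyperplanes.

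**Key-words:** negative moments, characteristic functions, wavelets, self-similar processes, distance sets.

## 1 Introduction

Gonçalves and Riedi [6] estimate the critical orders of a random variable Y, among them

$$\lambda^-(Y)=\inf\{q\le 0:\ \mathbb E|Y|^q<\infty\},$$

by a wavelet analysis of its characteristic function. They use these orders to tell self-similar processes from multifractal ones. In their Gaussian and stable examples, the value λ⁻ = −1 comes from a known density. For a general self-similar process, one must first ask whether there is a density at all.

O'Brien and Vervaat [11] showed that the marginals of a self-similar process with stationary increments have no atoms, apart from trivial cases. They asked about absolute continuity for indices other than one. The index one, which is that of the Cauchy process, is exceptional: the straight line X(t) = tξ can have any marginal. This paper treats that index and shows that straight lines are the only obstruction.

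The difficulty is geometric. At index one, X(1) is distributed as the slope of a random chord of the graph, and the natural measure on the graph has dimension exactly one. This is the critical dimension for two-point statistics in the plane.

The best known problem of this kind is Falconer's [3]: a compact subset of ℝ^d of dimension greater than d/2 should determine a set of distances of positive length. Proofs were announced in 2026 [12, 1]; see [5] for pinned results involving packing dimension. At dimension d/2 the statement fails in general. For sets whose Hausdorff and packing dimensions both equal d/2, Shmerkin and Wang [18], following Orponen [13], proved that the distance set has dimension one. Lower thresholds have been obtained from independence in the construction [15] or from Fourier decay [4].

We obtain a density at dimension d/2 and slightly below it, under two local hypotheses: the upper and lower local dimensions nearly agree, and the measure is not flat at most scales (Theorem 5). To our knowledge this is new even for positive length of the distance set.

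The argument has three steps:

- bound a negative moment of a long sum of samples of μ, which gives a power gain for the fourth moment of the characteristic function of μ;
- linearize the distance at both ends of a chord, so that its law is locally a convolution and this fourth moment applies;
- sum the resulting wavelet coefficients over scales.

The use of both ends is essential. We show that, off straight lines, the occupation measure of X(t)/t is almost surely singular (Theorem 8).

## 2 Background

This section fixes notation and states the results we borrow. Balls are closed, and |A| is the Lebesgue measure of A.

### 2.1 Negative Moments, Dimension and Flatness

Let μ be a Borel probability measure on ℝ^d. For z in its support, let $\underline D(z)$ and $\overline D(z)$ be the lower and upper limits of log μ(B(z,r))/log r as r → 0. Both are at most d for μ-almost every z. If Z has law μ, then $\lambda^-(|Z-z|)=-\underline D(z)$.

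We measure non-flatness at scale 2^{-k} by

$$b_k(z)=\inf_P\ \frac{4^k}{\mu(B)}\int_B \operatorname{dist}(y,P)^2\,\mu(dy),\qquad B=B(z,2^{-k}),$$

where P runs over affine hyperplanes. This is the square of an L² Jones number. Let Q_k(z) be the dyadic cube of side 2^{-k} containing z, and define v_k(z) in the same way with Q_k(z) in place of B. Thus 4^{-k}v_k(z) is the least eigenvalue of the covariance matrix of μ conditioned on Q_k(z).

**Definition 1** *Let a > 0. The measure μ is* a-spread *at z if*

$$\limsup_{n\to\infty}\frac1n\#\{0\le k<n:\ b_k(z)<a\}\le\frac1{100d}.$$

If μ charges a hyperplane, then b_k → 0 at almost every point of that hyperplane, by the density theorem. The same holds for a C¹ curve in the plane. So μ is spread at almost no point of such a set.

### 2.2 Characteristic Function and Concentration

Esseen's inequality [2] states that for a random vector Y in ℝ^d and c > 0,

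$$\sup_x\mathbb P(|Y-x|\le1)\le C_{d,c}\int_{|\zeta|\le c}|\mathbb E e^{i\zeta\cdot Y}|\,d\zeta. \tag{1}$$

Conversely, let ν be a positive measure of mass at most one, and let R ≥ 1. Then

$$\int(1+|\zeta|/R)^{-d-1}|\hat\nu(\zeta)|^2\,d\zeta\le C_dR^d\sup_x\nu(B(x,1/R)). \tag{2}$$

Indeed, Plancherel's theorem for ν convolved with a bump of width 1/T gives $\int_{|\zeta|\le T}|\hat\nu|^2\le CT^d\sup_x\nu(B(x,1/T))$. One then sums over T = 2^iR, i ≥ 0.

### 2.3 Directions of Chords

We need the following result on radial projections.

**Theorem 2** *Let 1 ≤ k ≤ d−1 be an integer and let k−1 < σ < s ≤ k. Let α, β be finite measures on ℝ^d with disjoint compact supports. Assume that both vanish on hyperplanes and give mass O(r^s) to balls of radius r, uniformly in the center.*

*Then for every ε > 0 there are a Borel set Γ with (α×β)(Γ^c) < ε and a constant C such that, for all r > 0, all z and every line ℓ through z,*

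$$\alpha\{y:\ (y,z)\in\Gamma,\ \operatorname{dist}(y,\ell)\le r\}\le Cr^\sigma .$$

*The same bound holds with the roles of (α,y) and (β,z) exchanged.*

For d = 2 this is due to Orponen, Shmerkin and Wang [14, Corollary 2.22], and for d ≥ 3 to Ren [16, Theorem 1.13]. Their quantitative versions require thin neighborhoods of k-planes to have uniformly small mass. Here this follows by compactness. Our results on processes use only d = 2.

## 3 Establishing the Density

We prove a wavelet criterion, then a bound on negative moments, and finally combine the two.

### 3.1 A Wavelet Criterion

Fix ρ ∈ C_c^∞(ℝ) with ∫ρ = 1 and ∫x^iρ(x)dx = 0 for 1 ≤ i ≤ d. Put ρ_j(x) = 8^jρ(8^jx) and ψ_j = ρ_j − ρ_{j−1}. The ψ_j are dilates of the wavelet ψ = ψ_0, and

$$|\hat\psi(\xi)|^2\le C|\xi|^{d-1}(1+|\xi|)^{-d-1},\qquad \|\psi_j(\cdot-h)-\psi_j\|_1\le C8^j|h|. \tag{3}$$

**Lemma 3** *Let Y be a real random variable, and let (𝒫_j) be a refining sequence of finite measurable partitions of its probability space. On each cell A ∈ 𝒫_j of positive probability, set*

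$$W_j=\|\psi_j*\operatorname{Law}(Y\mid A)\|_1 .$$

*If $\sum_{j\ge1}W_j<\infty$ almost surely, then Y has a density.*

**Proof**

Fix M. The events Ω_j = {W_1+⋯+W_j ≤ M} decrease, and Ω_j is a union of cells of 𝒫_j. Let ν_j = ℙ(Y ∈ ·, Ω_j). Then

$$\|\rho_j*\nu_j-\rho_{j-1}*\nu_{j-1}\|_1\le \mathbb E[W_j1_{\Omega_j}]+\|\rho\|_1\,\mathbb P(\Omega_{j-1}\setminus\Omega_j).$$

The right sides sum to at most M + ‖ρ‖₁, so ρ_j∗ν_j converges in L¹. Its weak limit is ℙ(Y ∈ ·, ΣW_j ≤ M), which is therefore absolutely continuous. Let M → ∞. ◇

### 3.2 Negative Moments of Long Sums

Repeated convolution smooths a non-flat measure. This is the content of Khalil's flattening theorem [9], and the use of central limit estimates scale by scale goes back to Hochman [7]. We give a direct proof of the local version we need.

**Lemma 4** *For a > 0 there are an integer m ≥ 4 and a constant C, depending only on a and d, with the following property. Let Q be a dyadic cube of side 2^{-k} with μ(Q) > 0, and let n > k. Let K ⊂ Q be a Borel set such that*

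$$\#\{k\le l<n:\ v_l(z)<a\}\le\frac{n-k}{16d}\qquad\text{for all } z\in K.$$

*Then ν = μ|_K/μ(Q) satisfies*

$$\sup_x\nu^{*m}(B(x,2^{-n}))\le C\,2^{-(d-1/2)(n-k)}.$$

**Proof**

Put m = 4^L, where L will be chosen large and satisfies d4^{-L} ≤ a/2. We may assume n−k ≥ L. Let Z_1,…,Z_m be independent, with law μ conditioned on Q, and let S be their sum. Let ℱ_l be generated by the cubes Q_l(Z_i), and put S_l = 𝔼[S | ℱ_l].

Fix x, set q = d − 1/4, and consider the truncated negative power

$$V_l=(2^{L-l}+|S_l-x|)^{-q}.$$

Call the level l *good* if v_l(Z_i) ≥ a for at least m/2 indices i, and *bad* otherwise. This is determined by ℱ_l.

*One step.* We work conditionally on ℱ_l. In this step the constants depend on a and d, but not on L. The vectors

$$Y_i=2^l\big(\mathbb E[Z_i\mid\mathcal F_{l+L}]-\mathbb E[Z_i\mid\mathcal F_l]\big)$$

are independent and centered, and each ranges in a unit cube. By Hoeffding's inequality, T = 2^{-L}ΣY_i satisfies

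$$\mathbb P(|T|>u)\le2d\,e^{-u^2/(2d)}. \tag{4}$$

If v_l(Z_i) ≥ a, the covariance of Y_i is at least (a − d4^{-L})I ≥ (a/2)I. Symmetrizing, and using cos u ≤ 1 − u²/4 for |u| ≤ 1, we get

$$|\mathbb Ee^{i\zeta\cdot Y_i}|^2\le1-a|\zeta|^2/4\qquad(|\zeta|\le d^{-1/2}).$$

At a good level, (1) therefore shows that ΣY_i lies in any given unit ball with probability at most Cm^{-d/2}. By covering, T lies in any given ball of radius u ≥ 2^{-L} with probability at most Cu^d.

Write y = 2^{l−L}(S_l − x). Then

$$V_{l+L}/V_l=(1+|y|)^q\,U,\qquad U=(2^{-L}+|y+T|)^{-q}.$$

Fix p > 1 with pq < d. The bound on balls gives ‖U‖_p ≤ C at a good level. At any level, ‖U‖_p ≤ 2^{qL}. For |y| ≥ 1, Hölder's inequality gives

$$\mathbb EU\le(2/|y|)^q+\|U\|_p\,\mathbb P(|T|>|y|/2)^{1-1/p},$$

and for |y| < 1 we use 𝔼U ≤ ‖U‖_p. By (4), there is C_0 = C_0(a,d) ≥ 1 such that

$$\mathbb E[V_{l+L}\mid\mathcal F_l]\le c_lV_l,\qquad c_l=\begin{cases}C_0&\text{if } l\text{ is good},\\ C_02^{qL}&\text{if } l\text{ is bad}.\end{cases} \tag{5}$$

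We now fix L so large that also C_0 ≤ 2^{L/8}.

*Iteration.* For 0 ≤ h < L, consider the progression k+h, k+h+L, …, stopped at its last term l′ ≤ n. Let Π_h be the product of the c_l over the terms before l′. Since V_{k+h} ≤ 2^{qk}, iterating (5) gives

$$\mathbb E[V_{l'}/\Pi_h]\le2^{qk}.$$

If all the Z_i lie in K, then at most (n−k)/(8d) levels in [k,n) are bad. One of the L progressions contains at most (n−k)/(8dL) of them, and for that progression Π_h ≤ 2^{(n−k)/4}.

If also |S−x| ≤ 2^{-n}, then V_{l′} ≥ c2^{qn} with c = c(a,d) > 0. This is because |S−S_{l′}| ≤ m√d 2^{-l′} and l′ > n−L. Markov's inequality and a union bound over h give

$$\mathbb P\big(Z_1,\dots,Z_m\in K,\ |S-x|\le2^{-n}\big)\le Lc^{-1}2^{-(q-1/4)(n-k)}.$$

The left side is ν^{∗m}(B(x,2^{-n})). ◇

### 3.3 The Main Theorem

**Theorem 5** *For every d ≥ 2 and a > 0 there is η = η(a,d) > 0 with the following property. Let μ be a Borel probability measure on ℝ^d. Let G_a be the set of points z at which μ is a-spread and*

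$$\underline D(z)>d/2-\eta,\qquad \overline D(z)<\underline D(z)+\eta .$$

*Then the image of μ×μ restricted to G_a×G_a under (y,z) ↦ |z−y| is absolutely continuous. If d = 2, so is its image under (y,z) ↦ arg(z−y).*

Linearization on small cubes is standard in the distance problem; see [8, 18]. Upgrading full dimension to a density by means of a second convolution factor is an idea of Shmerkin [17].

**Proof**

*Step 1: from balls to cubes.* Lebesgue-almost every z has coordinates that are normal in base 2. By Borel–Cantelli, it also satisfies dist(z,∂Q_k(z)) > k^{-2}2^{-k} for large k. By Fubini's theorem we may translate μ so that μ-almost every z has both properties. In particular,

$$\mu(Q_k(z))\ge2^{-k(\overline D(z)+o(1))}.$$

For an integer J with 2^J ≥ √d, the inclusions

$$B(z,2^{-k-J})\subset Q_k(z)\subset B(z,2^{J-k})$$

fail on a set of k of upper density at most 2d·2^{-J}. The ratio of the masses of these two balls exceeds A > 1 on a set of k of upper density at most 2Jd/log₂A. To see this, sum the logarithms of the ratios, which telescope, and use $\overline D\le d$. For all other k,

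$$v_k(z)\ge4^{-J}A^{-1}b_{k+J}(z).$$

Choose J, then A, depending only on d, so that both densities are at most 1/(200d). Put a′ = 4^{-J}a/A. At almost every z ∈ G_a, the set {k : v_k(z) < a′} has upper density at most 1/(50d).

Let m be given by Lemma 4 for a′, and set

$$\eta=\frac1{12dm}.$$

*Step 2: uniform pieces.* Up to a null set, G_a is a countable union of compact sets K of the following kind. There are s > d/2 − η and N such that, for all z ∈ K and k ≥ N,

$$\mu(B(z,2^{-k}))\le2^{-ks},\qquad \mu(Q_k(z))\ge2^{-k(s+\eta)},\qquad \#\{0\le l<k:v_l(z)<a'\}\le\frac k{48d}. \tag{6}$$

The restriction of μ to G_a vanishes on hyperplanes, and so has no atoms. It therefore suffices to treat α×β, where α = μ|_{K′} and β = μ|_K for two such sets of positive measure. We may assume that their diameters are less than a tenth of their mutual distance. Their values of s may differ. From now on, constants may depend on K and K′.

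Let φ(x) be |x|, or a smooth branch of arg x if d = 2, on a ball that contains K−K′ and avoids the origin. For large j put

$$R=2^j,\qquad r=R^{-2},\qquad\delta=R^{-3},\qquad\kappa=R^{-1-\eta}.$$

We shall apply Lemma 3 to Y = φ(z−y) under the normalized measure α×β. The cells of 𝒫_j are the products Q′×Q of dyadic cubes of side r.

*Step 3: a fourth moment.* Let Q be such a cube meeting K. Let β_Q be the measure β|_Q/μ(Q), rescaled to the unit cube, and put

$$A_p=\int(1+|\zeta|/R)^{-d-1}|\hat\beta_Q(\zeta)|^{2p}\,d\zeta .$$

By (6), a ball of radius 1/R has β_Q-mass at most $C\delta^sr^{-s-\eta}\le CR^{-d/2+3\eta}$. By Lemma 4 with k = 2j and n = 3j, it has $\beta_Q^{*m}$-mass at most $CR^{-d+1/2}$. So (2) gives

$$A_1\le CR^{d/2+3\eta},\qquad A_m\le CR^{1/2}.$$

Hölder's inequality with t = 1/(m−1) yields

$$A_2\le A_1^{1-t}A_m^t\le CR^{d/2+3\eta-1/(2m)}.$$

For a unit vector θ, define

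$$E_Q(\theta)=\int_0^\infty(\xi/R)^{d-1}(1+\xi/R)^{-d-1}|\hat\beta_Q(\xi\theta)|^4\,d\xi .$$

In polar coordinates,

$$\int_{S^{d-1}}E_Q(\theta)\,d\theta=R^{1-d}A_2\le CR^{1-d/2+3\eta-1/(2m)}. \tag{7}$$

Define α_{Q′} and E′_{Q′} in the same way from α. The bound (7) holds for E′_{Q′} too.

*Step 4: linearization at both ends.* Let (y,z) ∈ K′×K lie in the cell Q′×Q. Write ∇φ(z−y) = λe, where e = e(y,z) is a unit vector and C^{-1} ≤ λ ≤ C. Let θ be any unit vector with |θ−e| ≤ κ. For all (y′,z′) ∈ K′×K in the same cell,

$$\varphi(z'-y')=\varphi(z-y)+\lambda\,\theta\cdot\big((z'-z)-(y'-y)\big)+O(r^2+r\kappa).$$

The error is O(δR^{-η}). By (3), dropping it changes W_j by O(R^{-η}).

Within the cell, y′ and z′ are independent. The law of the linearized variable is thus a convolution of two projections. After rescaling by λr, its convolution with the wavelet is supported in an interval of bounded length. Cauchy–Schwarz and Plancherel give

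$$W_j(y,z)\le CR^{-\eta}+C\chi_j\left(\int\Big|\hat\psi\Big(\frac{\xi}{\lambda R}\Big)\Big|^2|\hat\alpha_{Q'}(\xi\theta)|^2|\hat\beta_Q(\xi\theta)|^2d\xi\right)^{1/2},$$

where χ_j = μ(Q′)μ(Q)/(α(Q′)β(Q)). By martingale convergence, χ_j → 1 at (α×β)-almost every point.

By (3), the integral is at most C(E′_{Q′}(θ) + E_Q(θ)). Let F_j(y,z) be the average of E′_{Q′} + E_Q over the cap {|θ−e(y,z)| ≤ κ}. Since θ was arbitrary in this cap,

$$W_j\le C2^{-\eta j}+C\chi_jF_j^{1/2}. \tag{8}$$

*Step 5: averaging over chords.* Fix ε > 0. Apply Theorem 2 with k = ⌈d/2⌉, ball exponent d/2 − η, and σ = d/2 − 2η. Let Γ be the resulting set.

For fixed z and θ, the points y ∈ K′ with |e(y,z)−θ| ≤ κ lie within Cκ of a line through z. Those with (y,z) ∈ Γ therefore have α-mass at most Cκ^σ. A cap has area comparable to κ^{d−1}, and Q depends only on z. Hence, for fixed z, the E_Q part of F_j has α-integral over {y : (y,z) ∈ Γ} at most

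$$C\kappa^{\sigma-d+1}\int E_Q(\theta)\,d\theta .$$

The other part is treated in the same way with y fixed. Since $\kappa^{\sigma-d+1}\le R^{d/2-1+(2+d/2)\eta}$, the bound (7) gives

$$\int_\Gamma F_j\,d(\alpha\times\beta)\le CR^{(5+d/2)\eta-1/(2m)}\le C2^{-j/(4m)}.$$

So ΣF_j^{1/2} is finite almost everywhere on Γ. As ε is arbitrary, it is finite almost everywhere. By (8), ΣW_j < ∞ almost everywhere, and Lemma 3 applies. ◇

At dimension d/2 and above, no uniformity in a is needed.

**Corollary 6** *Let μ be a Borel probability measure on ℝ^d, d ≥ 2. Suppose that at μ-almost every z we have $\underline D(z)=\overline D(z)\ge d/2$, and that μ is a(z)-spread at z for some a(z) > 0. Then the distance between two independent samples of μ has a density. If d = 2, so does the direction of their chord.*

**Proof**

Almost every pair lies in G_{1/n}×G_{1/n} for all large n. ◇

## 4 Applications

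We return to the question raised in the introduction, and then turn to distance sets.

### 4.1 Self-Similar Processes of Index One

Let X = (X(t))_{t≥0} be real valued. Assume that, for all c, h > 0, the processes X(c·)/c and X(h+·) − X(h) have the same finite-dimensional distributions as X. Such a process is continuous in probability, and we take a measurable version. Put

$$\mathrm{Lin}=\{X(t)=tX(1)\text{ for almost every }t>0\}.$$

**Theorem 7** *For every such process and every Borel set A ⊂ ℝ with |A| = 0,*

$$\mathbb P\big(\{X(1)\in A\}\setminus\mathrm{Lin}\big)=0 .$$

*Moreover, almost surely outside* Lin*, the image of Lebesgue measure on [0,1]² under (s,t) ↦ (X(t)−X(s))/(t−s) is absolutely continuous.*

**Proof**

By Kolmogorov's theorem, we may extend X to the whole line with the same invariances. We view paths in the space of measurable functions, with local convergence in measure.

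Let Aff be the event that the extended path agrees almost everywhere with an affine function. On Aff, Fubini's theorem and continuity in probability show that the agreement holds almost surely at t = 0 and t = 1. Hence Aff ⊂ Lin up to a null set, and it suffices to work outside Aff.

Put X^t = X(t+·) − X(t) and (Tf)(u) = 2f(u/2). Each X^t has the law of X, and the invertible map T preserves this law. Let μ be the image of Lebesgue measure under t ↦ z_t = (t,X(t)). There are measurable functionals M and b such that, for all k ∈ ℤ,

$$\mu(B(z_t,2^{-k}))=2^{-k}M(T^kX^t),\qquad b_k(z_t)=b(T^kX^t). \tag{9}$$

Here M ≤ 2. Also M > 0 almost surely, because μ-almost every point lies in the support of μ.

*Dimension.* Fix t. The logarithms of the ratios μ(B(z_t,2^{-k}))/μ(B(z_t,2^{-k-1})) form a nonnegative stationary sequence. By the ergodic theorem, −k^{-1}log₂ μ(B(z_t,2^{-k})) converges almost surely in [0,∞]. By (9), it converges to 1 in probability. So the local dimension at z_t is almost surely 1.

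*Flatness.* The event {b_k(z_t) = 0} says that the restriction of μ to B(z_t,2^{-k}) is carried by a line. These events increase with k ∈ ℤ and have equal probabilities, so they coincide almost surely. Their intersection is contained in Aff.

Let ℐ be the invariant σ-field of the sequence (T^kX^t). The frequency of the scales with b_k(z_t) < a equals ℙ(b(X^t) < a | ℐ). As a ↓ 0, this decreases to the indicator of the invariant event {b(X^t) = 0}. Outside Aff, therefore, μ is almost surely a-spread at z_t for some a > 0.

*Conclusion.* By Fubini's theorem, Corollary 6 applies almost surely outside Aff to the part of μ above [0,1]. The slope of a chord is the tangent of its direction, which proves the second assertion.

For s ≠ t, the pair formed by (X(t)−X(s))/(t−s) and the indicator of Aff has the law of (X(1), 1_Aff). Integrating over (s,t) proves the first assertion. ◇

In particular, if ℙ(Lin) = 0, the characteristic function of X(1) tends to zero at infinity. Moreover,

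$$\lambda^-(X(1)-x)=-1$$

for almost every x with respect to the law of X(1). Indeed, at a Lebesgue point where the density is positive, ℙ(|X(1)−x| ≤ r) is comparable to r for small r. So the value found in the examples of [6] holds for every such process, once it is centered at a typical point.

This density cannot be obtained by moving only one end of the chord. The next proof adapts the visibility argument of Simon and Solomyak [19].

**Theorem 8** *For every process as above, almost surely outside* Lin*, the image ν of Lebesgue measure on (0,1) under t ↦ X(t)/t is singular.*

**Proof**

We keep the notation above and work outside Aff.

*Linear projections.* By (9) and recurrence, μ has positive upper 1-density almost everywhere. It is therefore carried by countably many sets of finite length [10, Theorem 6.9]. It is dominated by length, and it charges no C¹ curve, by the remark after Definition 1. So these sets may be taken purely unrectifiable.

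Besicovitch's theorem [10, Theorem 18.1] says that almost every projection of such a set is null. Hence, for almost every c, the occupation measures of X(u) − cu on bounded intervals are singular. A singular measure has infinite density almost everywhere with respect to itself. By Fubini's theorem and stationarity of increments, almost surely

$$\sup_{\delta>0}\ \delta^{-1}\big|\{|u|\le1:\ |X(u)-cu|<\delta\}\big|=\infty \tag{10}$$

for all c outside a null set N, which depends on the path.

*Recurrence of patterns.* We use Hopf's argument. For bounded measurable g, let g* be its ergodic average under T. It agrees almost surely with the average under T^{-1}. The pair (T^{-k}X^t, T^{-k}X) has the law of $(X^{2^{-k}t},X)$, whose two components merge in probability as k → ∞. So g*(X^t) = g*(X) almost surely when g is bounded and Lipschitz. By approximation in L¹, this holds for all bounded measurable g.

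Apply this to the indicators of the countably many sets

$$A_{\delta,c',n}=\big\{f:\ |\{|u|\le1:|f(u)-c'u|<2\delta\}|>n\delta\big\},$$

with δ > 0 and c′ rational and n ∈ ℕ. The ergodic average of an indicator is almost surely positive on its own set. Thus, almost surely, for almost every t, each of these sets that contains X also contains T^kX^t for infinitely many k ≥ 0.

*Conclusion.* Take such a t ∈ (0,1), and suppose that c = X(t)/t is not in N. Given n, (10) provides rational δ and c′ with |c−c′| < δ and X ∈ A_{δ,c′,n}. So for infinitely many k,

$$\big|\{v:\ |v-t|\le2^{-k},\ |X(v)-cv|<3\delta2^{-k}\}\big|>n\delta2^{-k}.$$

For large such k, this gives ν(B(c, 6δ2^{-k}/t)) > nδ2^{-k}. As n is arbitrary, ν has infinite upper density at c. The points of infinite upper density form a null set, and ν is carried by its union with N. ◇

### 4.2 Distance Sets

A compact set E ⊂ ℝ^d is *s-regular with constant C* if it supports a probability measure μ with C^{-1}r^s ≤ μ(B(z,r)) ≤ Cr^s for z ∈ E and 0 < r ≤ 1. It is *c-non-flat*, where 0 < c ≤ 1, if for all such z and r and every hyperplane P, some point of E ∩ B(z,r) is at distance at least cr from P.

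**Corollary 9** *Let d ≥ 2. There is η = η(C,c,d) > 0 such that every c-non-flat set that is s-regular with constant C, with s > d/2 − η, has a distance set of positive length. If d = 2, its set of directions also has positive length.*

**Proof**

Given z, r and P, choose y ∈ E ∩ B(z,r/2) at distance at least cr/2 from P. The ball B(y,cr/4) lies in B(z,r) and is at distance at least cr/4 from P. It carries at least a fraction C^{-2}(c/4)^d of the mass of B(z,r). Hence b_k ≥ C^{-2}(c/4)^{d+2} on E for all k ≥ 0, and Theorem 5 applies. ◇

This covers every self-similar set with the open set condition that has dimension at least d/2 and lies in no hyperplane.

**Remark 10 (Sharpness in the plane)**

1. *The margin η cannot be universal.* Let E consist of the points of [0,1]² whose coordinates have only the digits 0,…,n−1 in base 4n². For n ≥ 2 it is regular and non-flat, and its dimension tends to 1 as n → ∞. The set E−E is covered by (2n−1)^{2k} squares of side O((4n²)^{-k}). So the distance set is null.

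2. *Non-flatness cannot be dropped.* On a line, take independent fair binary digits, except that those in positions k², k²+1 and k²+2 vanish for all k ≥ 1. This measure has local dimension one. For any difference x of two points of its support, each $2^{k^2-1}x$ lies within 1/8 of an integer. Such numbers form a null set.

## Discussion and Conclusions

Three results have been established.

- A measure on ℝ^d that is non-flat at most scales, and whose upper and lower local dimensions nearly agree, has an absolutely continuous distance law down to a dimension strictly below d/2. In the plane the same holds for directions, and the margin must depend on the measure's constants.
- A real-valued self-similar process of index one with stationary increments has an absolutely continuous marginal on the event that its path is not a straight line.
- On that event, the occupation measure of X(t)/t is nevertheless almost surely singular.

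We do not know whether the condition on the upper local dimension can be removed, or whether d/2 is the best universal threshold for these measures when d ≥ 3. For processes, our argument concerns increments and does not cover general wavelet coefficients.
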